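# Correct support information can double the number of measurements in non-convex block-sparse recovery

Claude

*Autonomous unpublished manuscript*

**Abstract:** The effect of correct partial support information on mixed $l_2/l_p$ minimisation is studied for a fixed signal and noise-free Gaussian measurements. The known set is chosen independently of the matrix, and recovery refers to the global minimiser. For $p=1$, removing the penalty from correctly known blocks never lowers the probability of recovery. For every $0<p<1$, it can multiply the required number of measurements by a factor arbitrarily close to two, and two is the worst possible factor. The examples come from an explicit threshold formula for signals with $K$ non-zero blocks among $m$ blocks of length at most $d$, valid when $\ln(m/K)/d$ and $K/\ln(m/K)$ are large. In this regime and to first order, no harm occurs if the known blocks are the largest ones or keep a fixed positive weight. Weight zero can thus be far from optimal even when the prior contains no error.

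## 1 Introduction

Compressed sensing seeks a signal $x\in\mathbb R^N$ from measurements $y=\Phi x$, where $\Phi$ has $M<N$ rows. In the block-sparse model, $x$ consists of blocks $x[1],\dots,x[m]$ of lengths $d_1,\dots,d_m\le d$, few of which are non-zero. We write

$$a_i=\|x[i]\|_2,\qquad S=\{i:a_i>0\},\qquad K=|S|\ge1,\qquad D_I=\sum_{i\in I}d_i,$$

and $\|x\|_{2,p}^p=\sum_i a_i^p$. A subscript $I$ restricts a vector or matrix to the blocks in $I$.

Often a subset $T\subseteq S$ is known beforehand. For $0<p\le1$ and $0\le w\le1$, one then solves

$$\min_z\ F(z)=\sum_{i=1}^m w_i\|z[i]\|_2^p\quad\text{s.t.}\quad \Phi z=\Phi x,\qquad w_i=\begin{cases}w,&i\in T,\\1,&i\notin T.\end{cases}\tag{1}$$

The case $p=d=1$, $w=0$ is the modified-CS method of Vaswani and Lu [1]. He, Wang, Wang and Xu [2] analyse the non-convex block version with $w=0$, while their algorithm uses $0<w<1$. Both their measurement bound and their simulations improve as more of the support is revealed.

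Related work points the same way. For an accurate support estimate, the sufficient conditions for weighted $l_1$ [3, 4] and weighted $l_2/l_p$ minimisation [5] are weakest at $w=0$. The exact $l_1$ phase transition improves with the known fraction of the support [6]. Without a prior, $l_p$ thresholds have been studied through bounds and limiting cases [7, 8], and through message passing and the replica method [9].

A better sufficient condition need not mean better recovery of a given signal. We therefore ask: *can correct support information make recovery harder, and if so, by how much?* We have found no earlier treatment of this question for $p<1$.

For Gaussian matrices independent of $x$ and $T$, Section 2 shows that there is no loss when $p=1$, and that the loss at $w=0$ never exceeds a factor of two. Section 3 determines the threshold for $p<1$ when $d\ll\ln(m/K)\ll K$. Section 4 shows that the factor two is approached in this regime. There are signals that need about $Kd$ measurements with no prior, and about $2Kd$ once nearly all of their support is revealed. That section also identifies safe ways of using the prior.

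## 2 Recovery with correct support information: bounds in every dimension

Throughout, a Gaussian matrix has independent $\mathcal N(0,1)$ entries.

*Definition 1:* Fix $x$, $T\subseteq S$ and $w$, and add independent Gaussian rows to $\Phi$ one at a time. Let $M^*(x,T,w)$ be the first number of rows for which $x$ is the unique solution of (1). Write $M^*(x)$ when $T=\emptyset$.

Adding a row preserves recovery, so $\mathbb P(M^*\le M)$ is the probability of recovery from $M$ measurements. We write $X\preceq Y$ if $\mathbb P(X\le M)\ge\mathbb P(Y\le M)$ for all $M$.

*Theorem 2:* Let $0<p\le1$ and $T'\subseteq T\subseteq S$.

(i) Almost surely, $M^*(x,T,w)\ge D_S$.

(ii) If $p=1$ and $w\le w'$, then $M^*(x,T,w)\preceq M^*(x,T',w')$.

(iii) For every such $p$,

$$M^*(x,T,0)\preceq M^*(x)+D_T\le\Big(1+\frac{D_T}{D_S}\Big)M^*(x)\le2M^*(x).\tag{2}$$

*Proof:* (i) If $M<D_S$, then $\ker\Phi_S\ne\{0\}$. If all weights on $S$ vanish, this rules out uniqueness. Otherwise the restriction of $F$ to vectors supported on $S$ has a non-zero gradient at $x$. This gradient is almost surely not orthogonal to $\ker\Phi_S$, so $x$ is not a minimiser.

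(ii) We may assume that $M\ge D_S$ and that the two weight vectors differ. For $i\in S$, put $\sigma[i]=w_ix[i]/a_i$, and define $\sigma'$ likewise. Since $\|\sigma\|_2<\|\sigma'\|_2$, we have $\sigma=cO^{\mathrm T}\sigma'$ for some orthogonal $O$ and $0\le c<1$.

Suppose the first problem fails. By convexity, some non-zero $h\in\ker\Phi$ satisfies $\langle\sigma,h_S\rangle+\|h_{S^c}\|_{2,1}\le0$. Almost surely $\Phi_S$ is injective, so $h_{S^c}\neq0$. Hence

$$\langle\sigma',Oh_S\rangle+\|h_{S^c}\|_{2,1}<0.$$

Thus $(Oh_S,h_{S^c})$ is a feasible direction of strict descent for the second problem with matrix $(\Phi_SO^{\mathrm T},\Phi_{S^c})$. This matrix has the same law as $\Phi$.

(iii) We project out the known columns, as in [10]. Let $x'$ be $x$ with the blocks in $T$ deleted. For a set $B$, let $P_B$ be the orthogonal projection onto $(\operatorname{range}\Phi_B)^\perp$. If $w=0$, recovery fails for $M<D_T$. For $M\ge D_T$ it is almost surely equivalent to recovery of $x'$ from $P_T\Phi_{T^c}$, which, given $\Phi_T$, is a Gaussian matrix with $M-D_T$ rows. Therefore

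$$M^*(x,T,0)\ \overset{\text{law}}{=}\ D_T+M^*(x').\tag{3}$$

Any competitor to $x'$ for the matrix $\Phi_{T^c}$ becomes a competitor to $x$ for $\Phi$ when the blocks $x_T$ are appended. So $M^*(x')\preceq M^*(x)$. The remaining inequalities follow from (i). □

*Remark 3:* Inequality (2) allows every known coordinate to cost one additional measurement. Theorem 9 shows that, to first order, this can happen for every $p<1$.

## 3 Recovery threshold for random Gaussian matrices

From now on $0<p<1$ is fixed. Set

$$\lambda=\max_{u>0}\frac{2u-u^2}{u^p}\in[1,2],\qquad q=\frac2{p\lambda},\qquad c_p=q^{-2/(2-p)}<1.$$

The maximum is attained at $b=2(1-p)/(2-p)<1$.

*Definition 4:* Let $L=\ln(m/K)$, and define

$$\psi_w(a)=\frac p{2-p}\max_{0\le u\le a}\big[\lambda w\big(a^p-(a-u)^p\big)-u^2\big],\tag{4}$$

$$\Theta(x,T,w)=\sup_{t>0}\sum_{i\in S}\Big[d_i\,\mathbf 1\{a_i>t\text{ or }w_i=0\}+2L\,\psi_{w_i}(a_i/t)\Big].\tag{5}$$

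Write $\Theta(x)$ when $T=\emptyset$.

Letting $t\to0$ shows that $\Theta\ge D_S$. For $w>0$, the function $\psi_w$ is continuous and positive on $(0,\infty)$, and it is non-decreasing in $w$. Since $a^p-(a-u)^p\le\min\{u^p,a^{p-1}u\}$,

$$\psi_w(a)\le\min\{c_p,\,2a^p,\,a^{2p-2}\},\qquad\psi_1(\sqrt{c_p})=c_p.\tag{6}$$

We use three standard facts.

* **Singular values [11].** With probability at least $1-2e^{-u^2/2}$, all singular values of an $M\times r$ Gaussian matrix, $r\le M$, lie within $\sqrt r+u$ of $\sqrt M$.
* **Gordon's theorem [12].** Let $\mathcal C$ be a closed subset of the unit sphere and $g$ a standard Gaussian vector. If $\mathbb E\sup_{h\in\mathcal C}\langle g,h\rangle\le\sqrt M-1-u$ with $u>0$, then $\ker\Phi$ misses $\mathcal C$ with probability at least $1-e^{-u^2/2}$.
* **Sorting.** Split $z$ into groups $z_1,z_2,\dots$ of $k$ blocks in order of decreasing block norm. Let $\rho_j$ be $\sqrt k$ times the largest block norm in $z_j$. Comparing each group with its predecessor gives

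$$\|z_j\|_2\le\rho_j,\qquad\Big(\sum_{j\ge2}\rho_j\Big)^p\le\sum_{j\ge2}\rho_j^p\le k^{p/2-1}\|z\|_{2,p}^p.\tag{7}$$

To prove that (5) is the threshold we need two lemmas.

*Lemma 5:* If non-zero vectors $r,v$ make an angle $\alpha$, and $\theta=-\ln\sin^2\alpha$, then

$$\|r\|_2^p-\|r-v\|_2^p\le q^{-1}\|v\|_2^p\,\theta^{1-p/2}.$$

*Proof:* Take $\|r\|_2=1$. We may assume that $\|r-v\|_2^2=e^{-\nu}$ with $0<\nu\le\theta<\infty$. The law of cosines gives

$$\|v\|_2\ge\sqrt{1-e^{-\theta}}-\sqrt{e^{-\nu}-e^{-\theta}}=\frac{1-e^{-\nu}}{\sqrt{1-e^{-\theta}}+\sqrt{e^{-\nu}-e^{-\theta}}}.$$

Put $f(\nu)=\int_0^1e^{-\nu u}\,du$. Then $1-e^{-\theta}\le\theta f(\nu)$ and $e^{-\nu}-e^{-\theta}\le(\theta-\nu)f(\nu)$. Hence

$$\|v\|_2\ge u_0\sqrt{\theta f(\nu)},\qquad u_0=1-\sqrt{1-\nu/\theta}.$$

Also $\nu=\theta(2u_0-u_0^2)\le\lambda\theta u_0^p$. Jensen's inequality gives $f(p\nu/2)\le f(\nu)^{p/2}$, so

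$$1-e^{-p\nu/2}=\frac{p\nu}2f(p\nu/2)\le\frac{p\lambda}2\theta u_0^pf(\nu)^{p/2}\le q^{-1}\|v\|_2^p\theta^{1-p/2}.\qquad\square$$

The next lemma gives the cost of representing a vector by blocks outside the support. For $d=1$, an upper bound of the right order is the quotient property of [13, 14], but we need the leading constant from both sides. The construction in (ii) adapts the successive approximation used for sparse regression codes [15].

*Lemma 6:* For $0<\gamma<1$ there are $\zeta\in(0,1)$ and $c,C>0$, depending only on $p,\gamma$, with the following property. Let $A$ be Gaussian, with $M$ rows and $n$ blocks of length at most $d$. Suppose that a number $L$ satisfies

$$L\ge Cd,\qquad M\ge CL,\qquad|\ln(n/M)-L|\le L/C.$$

Put $\tau=M/(2L)$ and fix $y$ with $\|y\|_2=\sqrt M$. With probability at least $1-e^{-cM}$:

(i) every $z$ with $\|Az-y\|_2\le\zeta\sqrt M$ has $\|z\|_{2,p}^p\ge(1-\gamma)q\tau^{1-p/2}$;

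(ii) some $z$ with $Az=y$ has $\|z\|_{2,p}^p\le(1+\gamma)q\tau^{1-p/2}$ and $\|z\|_2\le2$.

*Proof:* In each part, $\delta$ is small in terms of $p,\gamma$, and $C$ is chosen last.

(i) Take $\delta=J_0^{-2}$ for an integer $J_0\ge6$. Set $\zeta=\delta$, $k=\lceil\delta\tau\rceil\le2\delta\tau$ and $\Gamma=q\delta^{p/2-1}$. Fix $J>J_0$ with $\sum_{j>J}(\Gamma/(j-1))^{1/p}\le\delta$, and then $\eta>0$ with $J\eta^p\le\delta$.

For large $C$ we have $\ln\binom nk\le(1+\delta/2)kL$. The singular value bound with $u=2\sqrt{\delta M}$ shows, outside an event of probability $e^{-cM}$, that

$$\big|\|Av\|_2-\sqrt M\|v\|_2\big|\le3\sqrt{\delta M}\,\|v\|_2\quad\text{for all block }k\text{-sparse }v.\tag{8}$$

On each set of $k$ blocks, choose an $\eta$-net of non-zero vectors for the ball of radius $4+3\Gamma^{1/p}$. Since $d\le L/C$, the volume bound lets these nets have at most $e^{(1+\delta)kL}$ points in total.

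For net points $v_1,\dots,v_j$ on disjoint sets of blocks, put $r_0=y$ and $r_i=r_{i-1}-Av_i$. Let $\theta_i=-\ln\sin^2\angle(r_{i-1},Av_i)$. The vectors $Av_i$ are independent and rotation invariant. Thus the $e^{-\theta_i}$ are independent $\mathrm{Beta}(\frac{M-1}2,\frac12)$ variables, and

$$\mathbb E\,e^{(M-3)\theta_i/2}=\frac{\mathrm B(1,\frac12)}{\mathrm B(\frac{M-1}2,\frac12)}\le\sqrt M.$$

Set $\sigma=(1+2\delta)k/\tau\le3\delta$. By Markov's inequality and a union bound,

$$\theta_1+\dots+\theta_j\le j\sigma\tag{9}$$

holds for all such sequences with $j\le J$, except with probability at most $\sum_{j\ge1}(\sqrt M\,e^{3\sigma/2-\delta kL})^j\le e^{-cM}$.

Assume (8) and (9), and let $\|Az-y\|_2\le\delta\sqrt M$. We may suppose that $\|z\|_{2,p}^p\le q\tau^{1-p/2}$. In the notation of (7), $\sum_{j\ge2}\rho_j^p\le\Gamma$, and so $\sum_{j>J}\rho_j\le\delta$. By (8), also $\|z_1\|_2\le4+3\Gamma^{1/p}$.

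Approximate $z_1,\dots,z_J$ by net points $v_1,\dots,v_J$. Then $\|r_J\|_2\le4\delta\sqrt M$. Since $\|r_i\|_2\ge e^{-\theta_i/2}\|r_{i-1}\|_2$, we also have $\|r_{J_0}\|_2\ge e^{-J_0\sigma/2}\sqrt M$. Summing Lemma 5 over the intervening steps gives

$$e^{-pJ_0\sigma/2}-(4\delta)^p\le\frac{(1+3\sqrt\delta)^p}q\sum_{j=J_0+1}^J(\rho_j^p+\eta^p)\,\theta_j^{1-p/2}.$$

By (9) and concavity, $\sum_{i\le j}\theta_i^{1-p/2}\le j\sigma^{1-p/2}$. Sum by parts against the non-increasing weights $\min\{\rho_j,\rho_{J_0+1}\}^p+\eta^p$, $1\le j\le J$. The sum on the right is then at most

$$\sigma^{1-p/2}\Big(J_0\rho_{J_0+1}^p+\sum_{j>J_0}\rho_j^p+\delta\Big)\le\sigma^{1-p/2}\Big((1+J_0^{-1})k^{p/2-1}\|z\|_{2,p}^p+\delta\Big).$$

As $\sigma/k=(1+2\delta)/\tau$ and $J_0\sigma\le3\sqrt\delta$, this proves (i) for small $\delta$.

(ii) Use one column from each block, and reserve $4M$ of these columns. Outside an event of probability $e^{-cM}$, all $n$ columns have squared norm at most $(1+\delta)M$, and the reserved matrix has least singular value at least $\sqrt M/2$.

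Put $\xi=\sqrt{2(1-\delta)L}$, $\tau_0=M/\xi^2$ and $\beta=2b-(1+\delta)b^2$. Starting from $r=y$, scan the unreserved columns. Accept a column $g$ if $\langle g,r\rangle\ge\xi\|r\|_2$. Give it the coefficient $b\xi\|r\|_2/M$ and subtract its contribution from $r$.

Acceptances are independent, with a common probability at least $e^{-(1-\delta/2)L}$. By Chernoff's bound there are at least $M$ of them, except with probability $e^{-M/4}$. Stop after the $M$th.

Each acceptance multiplies $\|r\|_2^2$ by at most $1-\beta/\tau_0$. Summing geometric series, the accepted coefficients $u_j$ satisfy

$$\sum_j u_j^p\le\frac{2b^p}{p\beta}\tau_0^{1-p/2},\qquad\sum_j u_j^2\le\frac{b^2}\beta\le1.$$

The first bound is at most $(1+\gamma/2)q\tau^{1-p/2}$ for small $\delta$.

The final residual has norm at most $e^{-\beta(1-\delta)L}\sqrt M$. The reserved columns represent it by a vector of Euclidean norm at most $2e^{-\beta(1-\delta)L}$. This adds at most $(8L\tau)^{1-p/2}2^pe^{-p\beta(1-\delta)L}$ to $\|z\|_{2,p}^p$. Taking $C$ large proves (ii). □

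*Theorem 7:* Fix $0<p<1$, $0\le w\le1$ and $0<\varepsilon<1$. There are $c,C>0$, depending only on $p,w,\varepsilon$, such that if

$$L=\ln(m/K)\ge Cd\quad\text{and}\quad K\ge CL,\tag{10}$$

then, for every $x$ with $K$ non-zero blocks and every $T\subseteq S$,

$$\mathbb P\Big(\big|M^*(x,T,w)-\Theta(x,T,w)\big|\le\varepsilon\,\Theta(x,T,w)\Big)\ge1-e^{-cK}.$$

*Proof:* (i) *Preparation.* If $w=0$ and $T=S$, both quantities equal $D_S$. If $w=0$ and $T\ne S$, delete the blocks in $T$ by (3), keeping the original values of $K$ and $L$. This lowers both quantities by $D_T$.

We may therefore assume that $1\le|S|\le K$ and that all weights are at least a constant $w_0>0$. The number $n$ of zero blocks lies in $[Ke^L/2,Ke^L]$. Put

$$D(t)=\sum_{a_i>t}d_i,\qquad\Psi(t)=\sum_{i\in S}\psi_{w_i}(a_i/t),\qquad\Theta=\sup_t\,[D(t)+2L\Psi(t)],$$

and let $H=\Theta+K$ and $\kappa=H/L$. Since $H$ is at most twice the original threshold, it suffices to prove $|M^*-\Theta|\le\varepsilon H$. Note that $K\le H\le4KL$. Each event used below has probability at least $1-e^{-cK}$, and $C$ is always chosen last.

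We have $\Psi(t)\le\kappa/2$, and $\psi_{w_0}$ is bounded below on $[1,2]$. So every interval $(t,2t]$ contains $O(\kappa)$ of the $a_i$. Summing over dyadic intervals gives a constant $C_1=C_1(p,w_0)$ with

$$\sum_{a_i\le t}a_i^p\le C_1\kappa t^p,\qquad\sum_{a_i>t}a_i^{2p-2}\le C_1\kappa t^{2p-2}.\tag{11}$$

For $R>0$, split $S$ into $B=\{i:a_i>R\}$ and $U=S\setminus B$. For any $h$, Cauchy–Schwarz gives

$$\sum_{i\in B}\big|\|x[i]+h[i]\|_2^p-a_i^p\big|\le\sum_{i\in B}a_i^{p-1}\|h[i]\|_2\le\sqrt{C_1\kappa}\,R^{p-1}\|h_B\|_2.\tag{12}$$

By (4), the saving on $U$ satisfies, for every $t>0$,

$$G:=\sum_{i\in U}w_i\big(a_i^p-\|x[i]+h[i]\|_2^p\big)\le qt^p\Big[\Big(1-\frac p2\Big)\Psi(t)+\frac p2\,\frac{\|h_U\|_2^2}{t^2}\Big].\tag{13}$$

Both values of $M$ used below satisfy $D_S+\varepsilon H/2\le M\le2H$. Hence $\sqrt M-\sqrt{D_S}\ge\varepsilon\sqrt H/6$. Put

$$M_B=M-D_B,\qquad\tau=\frac{M_B}{2L}\in[\varepsilon\kappa/4,\kappa].$$

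Since $|\ln(n/M_B)-L|\le\ln(16L/\varepsilon)$, Lemma 6 applies to $P_B\Phi_{S^c}$ conditionally on $\Phi_S$.

(ii) *Recovery at $M=\lfloor\Theta+\varepsilon H\rfloor$.* We first show that, for some $c_1=c_1(p,\varepsilon)>0$,

$$\|h_{S^c}\|_{2,p}^p\ge c_1\kappa^{1-p/2}\|h\|_2^p\quad\text{for all }h\in\ker\Phi.\tag{14}$$

Let $k=\lceil\alpha\kappa\rceil$, and consider the unit vectors with $\|h_{S^c}\|_{2,p}^p\le k^{1-p/2}$. By (7), $h_{S^c}$ is a sum of block $k$-sparse vectors whose norms total at most $2$. The expectation in Gordon's theorem is therefore at most

$$\sqrt{D_S}+2\big(\sqrt{kd}+\sqrt{2k\ln(en/k)}\big)\le\sqrt{D_S}+6\sqrt{2\alpha H}.$$

Choosing $6\sqrt{2\alpha}=\varepsilon/12$ gives (14). We may also assume $\|\Phi_S\|\le3\sqrt M$.

Next, set $\gamma=\varepsilon/25$ and $j=\lceil C_2\kappa\rceil$, where the constant $C_2$ is fixed below. There is $\zeta'=\zeta'(p,\gamma)>0$ such that

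$$\|P_B\Phi(v+z)\|_2\le\zeta'\sqrt{M_B}\,\|v\|_2\ \Longrightarrow\ \|z\|_{2,p}^p\ge(1-\gamma)q\tau^{1-p/2}\|v\|_2^p.\tag{15}$$

This holds simultaneously for all $R$, all $v$ supported on at most $j$ blocks of $U$, and all $z$ supported on $S^c$.

To prove (15), take $\zeta$ from Lemma 6 with accuracy $\gamma/2$, and let $\zeta'=\zeta/6$. There are at most $K+1$ sets $B$. For each, there are at most $(eL)^j$ maximal supports for $v$. The unit vectors $v$ thus have a $\zeta'$-net whose size has logarithm at most

$$j\big(\ln(eL)+d\ln(3/\zeta')\big).$$

By (10), this is an arbitrarily small multiple of $H$ when $C$ is large. A union bound shows that $P_B\Phi/\sqrt{M_B}$ preserves the norms of all these $v$ within a factor $1\pm\gamma/2$. Another union bound gives Lemma 6(i), rescaled, for $y=-P_B\Phi v_0$ at every net point $v_0$. If a unit vector $v$ satisfies the hypothesis of (15) and $v_0$ is a nearest net point on its support, then $\|P_B\Phi z-y\|_2\le3\zeta'\sqrt{M_B}\le\zeta\|y\|_2$. This proves (15).

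Now suppose that $0\ne h\in\ker\Phi$ and $F(x+h)\le F(x)$. The events above are unaffected by rescaling $x$, so we may rescale $x$ and $h$ together to have $\|h\|_2^2=\kappa$. Choose the constant $R\ge2/\sqrt\varepsilon$ with $\sqrt{C_1}R^{p-1}\le\gamma c_1$. By (12) and (14),

$$G\ge(1-\gamma)\|h_{S^c}\|_{2,p}^p\ge c_1\kappa/2.\tag{16}$$

In particular $h_U\ne0$. Taking $t=\|h_U\|_2/\sqrt\kappa$ in (13) gives

$$\|h_U\|_2\ge(c_1/2q)^{1/p}\sqrt\kappa.$$

Since $G\ge0$, the $p$-triangle inequality and (11) give $w_0\|h_U\|_{2,p}^p\le2C_1\kappa R^p$.

Let $v$ consist of the $j$ largest blocks of $h_U$. By (7) and the last two estimates,

$$\frac{\|h_U-v\|_2}{\|h_U\|_2}\le C_2^{1/2-1/p}R\Big(\frac{4qC_1}{c_1w_0}\Big)^{1/p}.$$

Moreover, $P_B\Phi(v+h_{S^c})=-P_B\Phi(h_U-v)$ and $M\le4M_B/\varepsilon$. For large $C_2$ we can therefore apply (15), and obtain

$$\|h_{S^c}\|_{2,p}^p\ge(1-2\gamma)q\tau t^p,\qquad\text{where now }t=\|h_U\|_2/\sqrt\tau\le2/\sqrt\varepsilon\le R.$$

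As $t\le R$, we have $D_B\le D(t)$. Since $M\ge\Theta+\varepsilon H/2$, it follows that $\Psi(t)\le\tau-\varepsilon\kappa/4\le(1-\varepsilon/4)\tau$. Now (13) and (16) give

$$(1-3\gamma)q\tau t^p\le G\le(1-\varepsilon/8)q\tau t^p,$$

a contradiction.

(iii) *Failure below the threshold.* If $\Theta-\varepsilon H\le D_S$, Theorem 2(i) suffices. Otherwise take $M=\lceil\Theta-\varepsilon H/2\rceil$. Rescale $x$ so that $D(1)+2L\Psi(1)\ge\Theta-1$.

Let $R>1$ be a new large constant, and put $\Psi_U=\sum_{i\in U}\psi_{w_i}(a_i)$. By (6) and (11),

$$D(1)-D_B\le dC_1\kappa R^p,\qquad\Psi(1)-\Psi_U\le C_1\kappa R^{2p-2}.$$

Taking $R$ large and then $C$ large gives $\tau\le\Psi_U-\varepsilon\kappa/8$.

For $i\in U$, let $u_i$ attain the maximum defining $\psi_{w_i}(a_i)$, and set $h[i]=-u_ix[i]/a_i$. That maximum is positive, so $0<u_i\le\min\{a_i,2a_i^{p-1}\}$. Thus $\|h_U\|_2^2\le5C_1\kappa$ by (11). The weighted arithmetic–geometric mean inequality gives

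$$G=q\Big[\Big(1-\frac p2\Big)\Psi_U+\frac p2\|h_U\|_2^2\Big]\ge q\tau^{1-p/2}\|h_U\|_2^p+\frac{q\varepsilon\kappa}{16}.$$

The vector $h_U$ is deterministic, so $\|P_B\Phi h_U\|_2$ is within any fixed relative error of $\sqrt{M_B}\|h_U\|_2$. Lemma 6(ii), with $\gamma$ small enough, supplies $h_{S^c}$ such that

$$P_B\Phi(h_U+h_{S^c})=0,\qquad\|h_{S^c}\|_{2,p}^p\le G-\frac{q\varepsilon\kappa}{32},\qquad\|h_{S^c}\|_2\le3\|h_U\|_2.$$

Choose $h_B$ so that $\Phi h=0$. Given $\Phi_B$, the vector $h_U+h_{S^c}$ depends only on $P_B\Phi_{B^c}$, which is independent of $(I-P_B)\Phi_{B^c}$. Hence $\|\Phi_Bh_B\|_2\le2\sqrt M\|h_U+h_{S^c}\|_2$. If $B\neq\emptyset$, the least singular value of $\Phi_B$ is at least $\varepsilon\sqrt H/12$. So $\|h_B\|_2\le C_3\sqrt\kappa$, with $C_3$ independent of $R$. By (12),

$$F(x+h)-F(x)\le\Big(\sqrt{C_1}\,C_3R^{p-1}-\frac{q\varepsilon}{32}\Big)\kappa<0$$

for large $R$. Thus $x$ is not a minimiser. □

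*Remark 8:* The variable $t$ in (5) is the scale of a competing solution. Blocks far above this scale act as if they were known already. Blocks far below it act as zero blocks, unless their penalty is removed. In that case each gives the competitor $d_i$ free coordinates. This is how true information does harm.

## 4 Harmful and safe uses of the known support

### 4.1 Harmful case

*Theorem 9:* Fix $0<p<1$ and $0<\varepsilon<1$, and let all blocks have length $d$. There are $c,C>0$, depending only on $p,\varepsilon$, such that under (10) there exist a signal $x$ with $K$ non-zero blocks and a set $S_1\subset S$ with $|S_1|\ge(1-\varepsilon)K$ for which the following holds. For each $T\subseteq S_1$, with probability at least $1-e^{-cK}$,

$$M^*(x)\le(1+\varepsilon)Kd,\qquad M^*(x,T,0)\ge(1-\varepsilon)Kd+|T|d.$$

The ratio of the largest to the smallest non-zero block norm is at most $(m/K)^C$. In particular, the factor two in (2) is optimal for every $0<p<1$ and every $d\ge1$.

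*Proof:* Let $\delta=\varepsilon/5$. Give norm $1$ to $k=\lfloor Kd/(2c_pL)\rfloor$ blocks. For large $C$, we have $1\le k\le\delta K$. Let $S_1$ consist of $K-k$ further blocks, with norms

$$e^{-\Lambda L(1+i/K)},\qquad i=1,\dots,K-k.$$

By (6) and two geometric series, there is $C'=C'(p)$ such that, for every $t$,

$$2L\sum_{i\in S_1}\psi_1(a_i/t)\le C'(L+K/\Lambda).$$

This is at most $\delta K$ when $\Lambda=2C'/\delta$ and $C$ is large.

Consider the remaining terms of (5) with $T=\emptyset$. If $t\ge e^{-\Lambda L}$, the dimension terms total at most $kd\le\delta Kd$, and $2Lk\psi_1(1/t)\le Kd$. If $t<e^{-\Lambda L}$, the dimension terms total at most $Kd$, and $2Lk\psi_1(1/t)\le2Lkt^{2-2p}\le\delta Kd$. Hence $\Theta(x)\le(1+2\delta)Kd$.

For $T\subseteq S_1$ and $w=0$, the choice $t=1/\sqrt{c_p}$ gives

$$\Theta(x,T,0)\ge|T|d+2Lkc_p\ge|T|d+(1-\delta)Kd.$$

Apply Theorem 7 with accuracy $\delta$. Taking $T=S_1$ and letting $\varepsilon\to0$ gives the last assertion. □

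*Remark 10:* The ratio $m/K$ may be held at a large constant while $K\to\infty$. The effect therefore occurs at a fixed sampling ratio, with bounded dynamic range, and with probability exponentially close to one.

### 4.2 Safe cases

By Theorem 7, the following comparisons of $\Theta$ carry over to $M^*$ under (10), up to factors $1\pm\varepsilon$.

*Theorem 11:* Let $0<p<1$, $T'\subseteq T\subseteq S$ and $L\ge C(p)d$, with $C(p)$ sufficiently large.

(i) *Positive weights.* If $0<w\le1$, then $\Theta(x,T,w)\le\Theta(x,T',w)\le\Theta(x)$. Moreover,

$$\Theta(x,T,w)\le\Theta(x,T',0)+w^{2/(2-p)}\Theta(x).\tag{17}$$

(ii) *Largest blocks first.* If every block in $T\setminus T'$ has norm at least that of every block in $S\setminus T$, then $\Theta(x,T,0)\le\Theta(x,T',0)$.

(iii) *Random blocks.* If each index of $S$ is put in $T$ independently with probability $\alpha$, then

$$\mathbb E\,\big|\Theta(x,T,0)-\alpha D_S-(1-\alpha)\Theta(x)\big|\le C(p)L\sqrt K.$$

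This error is $o(D_S)$ when $L^2=o(K)$.

*Proof:* (i) For positive weights, the dimension terms in (5) do not depend on $T$, and $\psi_w\le\psi_1$. This proves the first claim. Rescaling (4) gives

$$\psi_w(a)=w^{2/(2-p)}\psi_1\big(w^{-1/(2-p)}a\big).$$

So $2L\sum_{i\in T}\psi_w(a_i/t)\le w^{2/(2-p)}\Theta(x)$. The other terms of (5) total at most $\Theta(x,T',0)$.

(ii) If $T=S$, then $\Theta(x,T,0)=D_S$ and the claim is clear. Otherwise let $a_*$ be the largest block norm outside $T$.

For $a\le1$ and $v\ge0$ we have $2av-v^2\le\lambda v^p$. The maximum defining $\psi_1(a)$ is then attained at $u=a$, and $\psi_1(a)=\frac p{2-p}(\lambda a^p-a^2)$. This increases on $[0,\sqrt{c_p}]$. Consequently the supremum defining $\Theta(x,T,0)$ can be restricted to $t\le a_*/\sqrt{c_p}$.

For such $t$, a block $i\in T\setminus T'$ contributes $d_i$ when it is known. When it is unknown, either $a_i>t$ and it contributes at least $d_i$, or $a_i/t\in[\sqrt{c_p},1]$. In the latter case it contributes at least $2L\min_{[\sqrt{c_p},1]}\psi_1\ge d$.

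(iii) The function $\psi_1$ has bounded variation. On $[0,2]$ it is a multiple of the difference of the non-decreasing functions $\lambda a^p$ and $\min_{0\le v\le1}[\lambda a^pv^p+a^2(1-v)^2]$. On $[2,\infty)$ it is non-increasing, since the maximiser in (4) satisfies $u\le2$ and $a^p-(a-u)^p$ is non-increasing in $a$.

Put $f_i(t)=2L\psi_1(a_i/t)-d_i\mathbf 1\{a_i\le t\}$, so that

$$\Theta(x,T,0)=D_S+\sup_t\sum_{i\in S\setminus T}f_i(t).$$

Order $S$ by increasing block norm, and let $X_i=\mathbf 1\{i\notin T\}-(1-\alpha)$. The deviation in question is at most $\sup_t|\sum_iX_if_i(t)|$. By summation by parts, this is at most

$$C'(p)L\max_j\Big|\sum_{i\le j}X_i\Big|+\max_j\Big|\sum_{i\le j}d_iX_i\Big|.$$

By Doob's inequality, the two maxima have expectations at most $\sqrt K$ and $d\sqrt K$. □

*Remark 12:* For the signals of Theorem 9, any fixed $w>0$ brings the requirement back to about $Kd$. This supports the positive weight used in the algorithm of [2], even for an error-free prior. The constant in (10) depends on $w$, so Theorem 7 does not cover weights that tend to zero at an arbitrary rate.

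*Remark 13:* Revealing the largest blocks is safe but need not be efficient. Take $K/3$ blocks of norm $1$, another $K/3$ of norms $2,4,8,\dots$, and $K/3$ of norms $\frac12,\frac14,\frac18,\dots$. Revealing the equal blocks gives $\Theta(x,T,0)\le D_S+O_p(L)$. Revealing either the largest or the smallest third leaves $\Theta(x,T,0)\ge2c_pLK/3$.

## 5 Conclusion

For a fixed signal, a fixed correct known set and noise-free Gaussian measurements, removing the penalty from the known blocks has a worst-case cost factor of exactly one when $p=1$ and exactly two when $0<p<1$. When $d\ll\ln(m/K)\ll K$, formula (5) determines to first order which known sets help and which do harm. In that regime, the harm is avoided by revealing the largest blocks first or by keeping a fixed positive weight. These results concern the global minimiser. Whether local methods such as iteratively reweighted least squares suffer the same loss is not addressed here.

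## 6 References

1. Vaswani, N., Lu, W.: 'Modified-CS: modifying compressive sensing for problems with partially known support', *IEEE Trans. Signal Process.*, 2010, **58**, (9), pp. 4595–4607
2. He, S., Wang, Y., Wang, J., Xu, Z.: 'Block-sparse compressed sensing with partially known signal support via non-convex minimisation', *IET Signal Process.*, 2016, **10**, (7), pp. 717–723
3. Friedlander, M.P., Mansour, H., Saab, R., Yılmaz, Ö.: 'Recovering compressively sampled signals using partial support information', *IEEE Trans. Inf. Theory*, 2012, **58**, (2), pp. 1122–1134
4. Mansour, H., Saab, R.: 'Recovery analysis for weighted $\ell_1$-minimization using a null space property', arXiv:1412.1565
5. Zhou, Z., Yu, J.: 'Recovery analysis for weighted mixed $\ell_2/\ell_p$ minimization with $0<p\le1$', arXiv:1709.00257
6. Stojnic, M.: 'Towards a better compressed sensing', arXiv:1306.3801
7. Wang, M., Xu, W., Tang, A.: 'On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$', *IEEE Trans. Inf. Theory*, 2011, **57**, (11), pp. 7255–7278
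8. Stojnic, M.: 'Lifting $\ell_q$-optimization thresholds', arXiv:1306.3976
9. Zheng, L., Maleki, A., Weng, H., *et al.*: 'Does $\ell_p$-minimization outperform $\ell_1$-minimization?', *IEEE Trans. Inf. Theory*, 2017, **63**, (11), pp. 6896–6935
10. Bandeira, A.S., Scheinberg, K., Vicente, L.N.: 'On partial sparse recovery', arXiv:1304.2809
11. Davidson, K.R., Szarek, S.J.: 'Local operator theory, random matrices and Banach spaces', in *Handbook of the Geometry of Banach Spaces*, vol. 1 (North-Holland, 2001), pp. 317–366
12. Gordon, Y.: 'On Milman's inequality and random subspaces which escape through a mesh in $\mathbb R^n$', in *Geometric Aspects of Functional Analysis*, Lecture Notes in Math. 1317 (Springer, 1988), pp. 84–106
13. Wojtaszczyk, P.: 'Stability and instance optimality for Gaussian measurements in compressed sensing', *Found. Comput. Math.*, 2010, **10**, pp. 1–13
14. Saab, R., Yılmaz, Ö.: 'Sparse recovery by non-convex optimization – instance optimality', *Appl. Comput. Harmon. Anal.*, 2010, **29**, (1), pp. 30–48
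15. Venkataramanan, R., Sarkar, T., Tatikonda, S.: 'Lossy compression via sparse linear regression: computationally efficient encoding and decoding', *IEEE Trans. Inf. Theory*, 2014, **60**, (6), pp. 3265–3278
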